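\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Age of Information Diffusion on Social Networks: Short Proofs via Waiting Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A platform seeds one user of a connected social network every $\Delta$ time units, and wants the promotions that users hold to stay fresh over a horizon $T$. Li and Duan measured freshness by the peak and the average age of information (AoI). Their main approximation theorem bounds the average AoI ratio of a sum-distance seeding rule by a quantity larger than $\beta$, the greatest distance from a seed to a user. We give a short proof of a stronger bound. It starts from an identity that writes the average AoI as a constant plus a weighted sum of waiting times. For integer $\Delta$ and $T$, two inequalities then give the ratio $(1+\beta)/2$ for every seeding. For real $\Delta$ and $T$, the ratio is at most $\beta$ whenever the seeds are distinct, as they are under their rule. Waiting times also show that both objectives are NP-hard, by a single reduction with fractional $\Delta$ and by another with $\Delta=1$. For the peak AoI we take $\Delta$ and $T$ to be integers. On a line network that is seeded up to the end of the horizon, cyclic seeding with repositioned candidates meets their ratio and stays below $3/2$. On a general network of diameter $D$, where their formula is incorrect, we prove the ratio $\sqrt{D+1}$.
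\end{abstract}

\begin{IEEEkeywords}
Age of information, multi-stage seeding, waiting times, graph burning, NP-hardness, approximation algorithms
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{P}{romotions} that spread by word of mouth go stale, so a marketing platform has to keep injecting new ones. Where it injects them decides how old the offer seen by each user is. The usual measure of this staleness is the age of information (AoI) \cite{kaul,survey}. Li and Duan \cite{LD} introduced the problem of choosing $k$ seeds, one every $\Delta$ time units, so as to minimize the peak or the average AoI of a network.

They state two hardness theorems and three approximation theorems. We take as the main one their final result \cite[Theorem V.4]{LD}, which concerns the average AoI on an arbitrary network. The algorithm \textsc{$k$-minisum} seeds the $k$ users whose distances to the others have the smallest sums. The theorem bounds its approximation ratio by
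\begin{equation}\label{eq:LD}
\max\left\{\beta+\frac{A_0\beta}{k\Delta},\;
\frac{2A_0\Delta+\eta+(k-1)^2\Delta^2}{2A_0\Delta+\eta+(k-1)^2\Delta^2/k}\right\}.
\end{equation}
Here $A_0$ is the initial age, $\beta$ is the greatest distance from a selected seed to a user, and $\eta$ is an explicit function of $A_0,\Delta,k$ and the horizon $T$. The original proof is the only one we know. It first determines which promotions actually lower the age of each user. It then sums the resulting trapezoids, rearranges the sum into three families of terms, and bounds each family from both sides.

The difficulty there is that a promotion can be overtaken by a later one. We avoid it by asking how long a user waits for promotion $j$ \emph{or any later one}. The average AoI is linear in these waiting times, and its coefficients do not depend on the seeds.

Several ingredients come from earlier work. Cutting the area under an age curve into one piece per update is standard \cite{kaul,survey}; we choose the pieces so that there is one per round, whether or not that round's promotion is ever used. For $\Delta=1$, reaching every user once is the graph burning problem of Bonato, Janssen and Roshanbin \cite{BJR}, which has a $3$-approximation \cite{BK}. Our peak AoI analysis uses their count of balls along a shortest path and their coverings by balls \cite[Theorems 1 and 10, Lemma 12]{BJR}. The same count appears in \cite[Proposition IV.1]{LD}. The reduction from dominating set with a small $\Delta$ is due to \cite{LD} for the peak AoI. Its use for the average AoI follows the classical reduction for the $p$-median problem \cite{KH}. The only outside result on which our hardness proofs and approximation ratios depend is the NP-completeness of dominating set.

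The contributions are as follows. An instance is called \emph{slotted} if $\Delta$ and $T$ are integers, as in the model of \cite{LD}.
\begin{itemize}
\item \textit{A Short Proof of the Average AoI Guarantee.} In a slotted instance, every seeding has ratio at most $(1+\beta)/2$. In any instance, distinct seeds give ratio at most $\beta$. Both bounds are smaller than (\ref{eq:LD}). The whole proof is (\ref{eq:avg}) and Theorem~\ref{thm:main}, and it can be read without the rest of the paper.
\item \textit{One Reduction for Both Objectives.} A single dominating set reduction, with no gadget, proves both hardness theorems of \cite{LD}. As there, it uses a fractional $\Delta$. The appendix proves hardness for $\Delta=1$ as well.
\item \textit{Peak AoI Guarantees for Slotted Instances.} On a line network seeded up to the end of the horizon, cyclic seeding attains the ratio of \cite[Theorem IV.4]{LD} and stays below $3/2$, once its candidates are repositioned. On a network of diameter $D$, every seeding has ratio at most $\sqrt{D+1}$.
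\end{itemize}

Three statements of \cite{LD} need amendment, and we do not prove them as printed. The candidate positions for the line may fall outside the network (Remark~\ref{rem:positions}). The peak AoI ratio for general networks may be smaller than one (Section~\ref{sec:general}). On sparse networks, the running time of \textsc{$k$-minisum} needs an additional $O(n^2)$ term, where $n$ is the number of users. For slotted instances we give a linear-time replacement (Proposition~\ref{prop:linear}).

Section~\ref{sec:model} sets up the model. Section~\ref{sec:trace} traces the AoI and proves hardness. Sections~\ref{sec:peak} and~\ref{sec:avg} treat the peak and the average AoI, respectively.

\section{System Model and Problem Statement}\label{sec:model}
The network is a connected undirected graph $G=(V,E)$ with $n\ge2$ nodes, $m$ edges, shortest-path distance $d$ and diameter $D$. An instance also specifies an initial age $A_0\ge1$, a gap $\Delta>0$, a number of rounds $k\ge1$ and a horizon $T$. Round $j$ takes place at time $t_j=1+(j-1)\Delta$, and $t_k\le T$.

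A \emph{seeding} is a sequence $S=(s_1,\dots,s_k)$ of nodes, which may repeat. Promotion $j$ starts at $s_j$ at time $t_j$ with age $1$, and crosses one edge per unit of time. Each node keeps the freshest promotion it has received. So the age of node $v$ at time $t$ is
\[
A(v,t)=1+t-t_J,
\]
where $J$ is the largest index with $t_J+d(s_J,v)\le t$. If there is no such index, we put $J=0$ and $A(v,t)=A_0+t$.

The two objectives to be minimized are
\begin{align*}
A^{\rm peak}(S)&=\max_{v\in V}\ \sup_{0\le t\le T}A(v,t),\\
A^{\rm avg}(S)&=\frac1{nT}\sum_{v\in V}\int_0^TA(v,t)\,dt.
\end{align*}
The \emph{ratio} of a seeding is its objective value divided by the minimum over all seedings. Our bounds compare a seeding with every other one. They therefore also apply if the optimum is required to use distinct seeds.

\section{AoI Tracing and NP-hardness}\label{sec:trace}
\subsection{Both Objectives in Terms of Waiting Times}
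Define the \emph{waiting time} of node $v$ in round $j$ by
\begin{equation}\label{eq:wait}
\delta_j(v)=\min\Big\{T-t_j,\ \min_{j\le i\le k}\big(t_i-t_j+d(s_i,v)\big)\Big\}.
\end{equation}
This is the time from $t_j$ until $v$ holds promotion $j$ or a later one, cut off at the horizon. Put
\[
W_j=\sum_{v\in V}\delta_j(v),\qquad w_1=A_0,\qquad w_2=\dots=w_k=\Delta.
\]

\begin{lemma}\label{lem:trace}
Let $c=\frac12\big[(T-(k-1)\Delta)^2+(k-1)\Delta^2\big]\ge0$. Every seeding satisfies
\begin{gather}
nT\,A^{\rm avg}=nc+\sum_{j=1}^k w_j\,(n+W_j),\label{eq:avg}\\
A^{\rm peak}=1+\max\Big\{T-t_k,\ \max_{j,v}\big(w_j+\delta_j(v)\big)\Big\}.\label{eq:peak}
\end{gather}
\end{lemma}
\begin{proof}
Fix $v$ and put $\tau_j=t_j+\delta_j(v)$. A node that holds promotion $J$ has age $A_0+t-(w_1+\dots+w_J)$. For $t<T$, we have $J\ge j$ exactly when $t\ge\tau_j$. Hence
\[
\int_0^TA(v,t)\,dt=A_0T+\frac{T^2}2-\sum_{j=1}^kw_j(T-\tau_j).
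\]
Substituting $\tau_j=(j-1)\Delta+1+\delta_j(v)$ turns the right side into $c+\sum_jw_j(1+\delta_j(v))$. Summing over $v$ gives (\ref{eq:avg}).

For (\ref{eq:peak}), let $\ell_J(t)=A_0+t-(w_1+\dots+w_J)$. Then $\ell_{j-1}(\tau_j)=1+w_j+\delta_j(v)$ and $\ell_k(T)=1+T-t_k$. Before time $\tau_j$ the age is at least $\ell_{j-1}(t)$, and at time $T$ it is at least $\ell_k(T)$. This proves ``$\ge$''. Conversely, suppose that $v$ holds promotion $J$ at time $t\le T$. If $J<k$, then $t\le\tau_{J+1}$, so the age is at most $\ell_J(\tau_{J+1})$. If $J=k$, it is at most $\ell_k(T)$.
\end{proof}

\subsection{NP-hardness of Both Problems}
The dominating set problem asks whether a given graph has a set of at most $k$ nodes such that every node is in the set or adjacent to it. It is NP-complete, also on connected graphs \cite{GJ}. By (\ref{eq:avg}), minimizing $A^{\rm avg}$ is the same as minimizing
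\[
\Phi=\sum_jw_jW_j,
\]
and each of these two values is easily computed from the other.

\begin{theorem}\label{thm:hard}
Minimizing $A^{\rm peak}$ and minimizing $A^{\rm avg}$ are both NP-hard when $\Delta$ may be any positive rational number. Both remain NP-hard on slotted instances with $\Delta=1$.
\end{theorem}
\begin{proof}
The first assertion is \cite[Theorems III.8 and III.10]{LD}, and we prove it here. The second is proved in Appendix~\ref{app:hard}.

Given a connected graph $G$ and $1\le k\le n$, take $A_0=1$, $T=3$ and $\Delta=1/(3kn)$. For a seeding, let $\lambda(v)=\min\{2,\min_id(s_i,v)\}$. By (\ref{eq:wait}),
\[
\lambda(v)\le\delta_1(v)\le\lambda(v)+k\Delta,\qquad \delta_j(v)\le2-\Delta\quad(j\ge2).
\]
So (\ref{eq:peak}) gives $A^{\rm peak}<4$ exactly when $\lambda(v)\le1$ for all $v$, that is, when the seeds dominate $G$.

The same bounds give $\sum_v\lambda(v)\le\Phi<\sum_v\lambda(v)+1$. The integer $\sum_v\lambda(v)$ is at least $n-k$, with equality exactly when the seeds are distinct and dominate $G$. A smaller dominating set can be padded to size $k$. Hence $\min\Phi<n-k+1$ exactly when $G$ is a yes-instance.
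\end{proof}

\section{Peak AoI Minimization Algorithms}\label{sec:peak}
All instances in this section are slotted, and $\OPT$ denotes the minimum peak AoI. We use the parameters of \cite[Proposition IV.1]{LD}. Let $\mu$ be the largest integer with $\mu+\Delta\mu(\mu-1)\le D+1$. Let $\varsigma$ be the least nonnegative integer with
\begin{equation}\label{eq:cover}
\mu+\Delta\mu(\mu-1)+2\mu\varsigma\ge D+1.
\end{equation}
The maximality of $\mu$ gives $\varsigma\le\Delta$. Put $R=(\mu-1)\Delta+\varsigma$.

We call $1+w_j+\max_v\delta_j(v)$ the $j$th \emph{term} of a seeding. By (\ref{eq:peak}), the peak AoI is the maximum of these terms and $1+T-t_k$. The last quantity is the same for all seedings, so it is at most $\OPT$.

\begin{lemma}\label{lem:lower}
For every $j$,
\[
\OPT\ge B_j:=1+w_j+\min\{R,\,T-t_j\}.
\]
Moreover, $R\le D$ and $D+1\le(R+1)^2$.
\end{lemma}
\begin{proof}
For an integer $r\ge0$, let
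\[
N(r)=\sum_{0\le i\le r/\Delta}\big(2(r-i\Delta)+1\big).
\]
This function is strictly increasing. For $0\le y<\Delta$, its value at $(\mu-1)\Delta+y$ is $\mu+\Delta\mu(\mu-1)+2\mu y$. It follows that $R$ is the least $r$ with $N(r)\ge D+1$. Since $2r+1\le N(r)\le(r+1)^2$, the last two claims follow.

Take any seeding and suppose that $r=\max_v\delta_j(v)<T-t_j$. Then the balls of radius $r-i\Delta$ about the seeds $s_{j+i}$, $i\ge0$, cover $V$. A ball of radius $y$ contains at most $2y+1$ nodes of a shortest path. Applying this to a shortest path of length $D$ gives $N(r)\ge D+1$, so $r\ge R$. Thus the $j$th term is always at least $B_j$.
\end{proof}

\subsection{Approximation Analysis in Line Networks}
Let $G$ be the path $v_1,\dots,v_n$, so that $n=D+1$. Like the analysis in \cite{LD}, we assume that seeding continues up to the end of the horizon, that is, $T\le t_k+\Delta$. Put
\[
P=1+\Delta+R,\qquad e=\lceil(\mu-1)\Delta/2\rceil.
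\]
Algorithm~\ref{alg:cyclic} is the cyclic seeding of \cite{LD}, with the same number $\mu$ of candidates but with different positions.

\begin{algorithm}[t]
\caption{Cyclic seeding on a line}\label{alg:cyclic}
\begin{algorithmic}[1]
\STATE If $A_0\ge\mu\Delta$ or $T\le P$, use the \emph{graded} radii $r_i=R-(i-1)\Delta$. Otherwise use the \emph{equal} radii $r_i=\varsigma+e$. In both cases $1\le i\le\mu$.
\STATE Let $\omega_i$ be the node with index $\min\{n,\ r_i+1+\sum_{l<i}(2r_l+1)\}$.
\STATE Seed $\omega_1,\dots,\omega_\mu,\omega_1,\dots$ for $k$ rounds.
\end{algorithmic}
\end{algorithm}

The ratio stated in \cite[Theorem IV.4]{LD} is
\[
\rho=\frac{1+2\mu\Delta+\varsigma}{1+\mu\Delta+\lfloor\xi\rfloor\Delta},
\]
where $\xi$ is the positive root of $\Delta\xi^2+(1+3\Delta)\xi=1+2\mu\Delta$.

\begin{theorem}\label{thm:line}
On a slotted line instance with $T\le t_k+\Delta$, Algorithm~\ref{alg:cyclic} runs in $O(n+k)$ time. Its peak AoI ratio is at most $1+e/P<3/2$, and also at most $\rho$. It is optimal if $n\le A_0(A_0+1-\Delta)/\Delta$.
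\end{theorem}
\begin{proof}
The running time is clear. For both choices of radii, (\ref{eq:cover}) gives $\sum_i(2r_i+1)\ge n$. So each node $v$ is within distance $r_i$ of some $\omega_i$. This candidate is seeded in round $i$ and once every $\mu$ rounds afterwards, whence
\begin{equation}\label{eq:cyc}
\delta_1(v)\le(i-1)\Delta+r_i,\qquad\delta_j(v)\le(\mu-1)\Delta+r_i.
\end{equation}
If the round needed here would come after round $k$, then its time is at least $T$, and the cutoff in (\ref{eq:wait}) gives the same bounds.

\textbf{Case 1} (graded radii). By (\ref{eq:cyc}), the first term is at most $B_1$. Let $j\ge2$. If $T\le P$, then $T-t_j\le R$, so the $j$th term is at most $B_j$. If $A_0\ge\mu\Delta$, the $j$th term is at most $\min\{1+R+\mu\Delta,\,T\}\le B_1$. So the seeding is optimal.

\textbf{Case 2} (equal radii). Now $T>P$, so $k\ge2$ and $T-t_2>R$. Lemma~\ref{lem:lower} gives $\OPT\ge1+R+\max\{A_0,\Delta\}\ge P$. By (\ref{eq:cyc}), all waiting times are at most $R+e$. So the peak AoI is at most $\OPT+e$, and the ratio is at most $1+e/P$. Also $2e\le\mu\Delta<P$.

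If $n\le A_0(A_0+1-\Delta)/\Delta$, then
\[
\mu\Delta(\mu\Delta+1-\Delta)\le n\Delta\le A_0(A_0+1-\Delta).
\]
This forces $\mu\Delta\le A_0$, so Case 1 applies. The comparison with $\rho$ is a short calculation, given in Appendix~\ref{app:rho}.
\end{proof}

\begin{remark}\label{rem:positions}
Take $n=12$, $\Delta=5$, $A_0=1$, $k=5$ and $T=25$. Then $\mu=2$, $\varsigma=0$, $\xi=1$ and $\rho=21/16$. The formula in \cite{LD} prescribes the candidates $v_{22}$ and $v_6$, and $v_{22}$ does not exist. Replacing it by $v_{12}$ gives $\delta_3(v_1)=10$ and a peak AoI of at least $16$. Always seeding $v_6$ gives $12$, and $16/12>\rho$. This is why we reposition the candidates.
\end{remark}

\subsection{Extension to General Networks}\label{sec:general}
The ratio stated in \cite[Theorem IV.7]{LD} has numerator $A_0+D$ and denominator at least $A_0+1+\mu\Delta$. It is smaller than one on a complete graph, so no algorithm attains it. The following bound replaces it and yields the $O(\sqrt D)$ guarantee that \cite{LD} deduces from it.

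\begin{theorem}\label{thm:general}
In a slotted instance, every seeding has peak AoI ratio at most
\[
\gamma:=\frac{1+A_0+D}{1+A_0+R}\le\sqrt{D+1}.
\]
\end{theorem}
\begin{proof}
The $j$th term is at most $1+w_j+\min\{D,T-t_j\}$, and $R\le D$. If $w_j\le A_0$, the term is therefore at most $\gamma B_1$. If $w_j>A_0$, it is at most $\frac{1+w_j+D}{1+w_j+R}B_j\le\gamma B_j$. Finally, $\gamma\le(D+1)/(R+1)\le\sqrt{D+1}$ by Lemma~\ref{lem:lower}.
\end{proof}

\section{Average AoI Minimization Algorithms}\label{sec:avg}
Let $\sigma(s)=\sum_vd(s,v)$. For $k\le n$, the algorithm \textsc{$k$-minisum} of \cite{LD} seeds the $k$ nodes with the smallest values of $\sigma$, each once. For any seeding, put
\[
\bar\beta=\max_j\frac{\sigma(s_j)}{n-1},\qquad\beta=\max_{j,v}d(s_j,v),
\]
so that $1\le\bar\beta\le\beta$.

\begin{theorem}[Main theorem]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] In a slotted instance, every seeding has average AoI ratio at most $(1+\bar\beta)/2\le(1+\beta)/2$.
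\item[(b)] In any instance, every seeding with distinct seeds has average AoI ratio at most $\beta$.
\end{enumerate}
In particular, the ratio of \textsc{$k$-minisum} is always at most $\beta$, and hence less than (\ref{eq:LD}).
\end{theorem}
\begin{proof}
Mark the quantities of an optimal seeding with a star. Since $c\ge0$ and $w_j>0$ in (\ref{eq:avg}), it suffices to bound $(n+W_j)/(n+W_j^*)$ in each round $j$.

(a) If $t_j=T$, then $W_j=W_j^*=0$. Otherwise $T-t_j\ge1$ and $\Delta\ge1$, so every node other than $s_j^*$ waits at least one unit of time. Thus $W_j^*\ge n-1$. On the other hand, $\delta_j(v)\le d(s_j,v)$ gives $W_j\le(n-1)\bar\beta$. Therefore
\[
\frac{n+W_j}{n+W_j^*}\le\frac{n+(n-1)\bar\beta}{2n-1}\le\frac{1+\bar\beta}2.
\]

(b) We claim that for every $y\ge0$,
\[
|\{v:\delta_j(v)\le\beta y\}|\ge|\{v:\delta_j^*(v)\le y\}|.
\]
If $y\ge\min\{1,T-t_j\}$, the left side is $n$, because $\delta_j(v)\le\min\{\beta,T-t_j\}$. Otherwise, every node counted on the right is a seed $s_i^*$ with $0\le t_i-t_j\le y$. The distinct seeds $s_i$ of those same rounds are all counted on the left. This proves the claim. Taking complements and integrating over $y$ gives $W_j\le\beta W_j^*$.
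\end{proof}

\begin{remark}
Part (a) alone covers the slotted model of \cite{LD}. It also explains the choice made by \textsc{$k$-minisum}, which minimizes $\bar\beta$ among seedings with distinct seeds. The proof in \cite{LD} takes the optimum to have distinct seeds, and uses the letter $\beta$ for those seeds too. Under that reading, \textsc{$k$-minisum} has $\bar\beta\le\bar\beta^*\le\beta^*$, so (a) again implies (\ref{eq:LD}).
\end{remark}

It remains to discuss the running time. \textsc{$k$-minisum} consists of one all-pairs shortest paths computation and $O(n^2)$ further steps. The time stated in \cite[Theorem V.4]{LD} is Chan's bound \cite{Chan} for the former, namely
\[
O\Big(\frac{mn\log\log n}{\log n}+\frac{n^2\log^2\log n}{\log n}\Big).
\]
This absorbs the $O(n^2)$ term when $m=\Omega(n\log n/\log\log n)$. For sparser graphs the term must be added, since the algorithm writes out an $n\times n$ matrix. In the slotted model, the guarantee can be had in linear time instead.

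\begin{proposition}\label{prop:linear}
Let $r$ be the radius of $G$, so that $r\le\beta$ for every seeding. In a slotted instance, seeding one node of maximum degree in every round takes $O(m+k)$ time and has average AoI ratio at most $r$.
\end{proposition}
\begin{proof}
Let $g$ be the maximum degree and $p=n-1-g$. Fix a round $j$. If $p=0$ or $T-t_j\le1$, then $W_j=(n-1)\min\{1,T-t_j\}\le W_j^*$.

Otherwise $r\ge2$ and $T-t_j\ge2$. Apart from $s_j^*$, only its neighbors and $s_{j+1}^*$ can wait less than two units of time. So $W_j^*\ge2(n-1)-(g+1)=g+2p-1$. Since $D\le2r$, we also have $W_j\le g+2rp$. Hence
\[
n+W_j\le r(n+g-1+2p)\le r(n+W_j^*),
\]
and (\ref{eq:avg}) completes the proof.
\end{proof}

\section{Concluding Remarks}
Both AoI objectives are determined by the same waiting times, the average as a weighted sum and the peak as a maximum. The average AoI guarantee of \cite{LD} then follows from two facts about slotted instances. No user waits longer than its distance from the current seed, and every user except that seed waits at least one slot. The proof also shows that a ratio of order $\beta$ requires no care in choosing the seeds. A guarantee independent of $\beta$ would have to use the later seeds in (\ref{eq:wait}), which the upper bound in Theorem~\ref{thm:main}(a) discards.

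\appendices
\section{Proof of Theorem~\ref{thm:hard} for $\Delta=1$}\label{app:hard}
Let $(H,k)$ be a dominating set instance, where $H$ is connected, has $h\ge2$ vertices, and $1\le k\le h$. Put $L=4hk$ and build $G$ in three steps.
\begin{enumerate}
\item Replace each edge of $H$ by a path of length $L$.
\item Attach to each $u\in V(H)$ a pendant path of length $L$, with far end $u'$. Let $n_0$ be the number of nodes so far.
\item Attach to each $u\in V(H)$ a further $M=n_0^2$ leaves, called its \emph{satellites}.
\end{enumerate}
Take $\Delta=1$, $T=k+n$ and $A_0=kn^2$. The instance has polynomial size. All waiting times are less than $n$, and
\[
d(S,v)\le\delta_1(v)\le d(S,v)+k-1,
\]
where $d(S,v)=\min_id(s_i,v)$.

\textbf{Peak AoI.} By (\ref{eq:peak}), $A^{\rm peak}=1+A_0+\max_v\delta_1(v)$. In a yes-instance, seeding a dominating set of $H$ gives $\max_v\delta_1(v)\le2L+k-1<5L/2$.

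In a no-instance, take any seeding and map each seed to a nearest vertex of $V(H)$. Some $u\in V(H)$ is not dominated by the images, so it is at distance at least $2L$ in $G$ from all of them. A seed on a subdivided edge is within $L/2$ of its image. Any other seed can reach $u$ only through its image. So $d(S,u)\ge3L/2$, and no seed lies on the pendant path of $u$. Thus $\delta_1(u')\ge5L/2$.

\textbf{Average AoI.} Let $f(S)=\sum_{u\in V(H)}d(S,u)$. We recall Hakimi's argument \cite{Hakimi} that $f$ is minimized by seeds in $V(H)$. A satellite, or a node of a pendant path, can be moved to its point of attachment without increasing $f$. As one seed moves along a subdivided edge, each $d(S,u)$ is a minimum of affine functions of its position. So $f$ is concave along the edge, and one of the two ends is no worse. Consequently, $\min f=L(h-k)$ in a yes-instance, and $\min f\ge L(h-k+1)$ in a no-instance.

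The choice of $A_0$ gives $W_1\le\Phi/A_0<W_1+1$. In a yes-instance, seed a dominating set of size $k$. A satellite of $u$ then has $\delta_1\le d(S,u)+k$, and each of the $n_0$ other nodes has $\delta_1\le n_0-1$. So
\[
\Phi/A_0\le M\big(L(h-k)+hk+1\big).
\]
In a no-instance, under any seeding, a satellite of $u$ has $\delta_1\ge d(S,u)-1$. So
\[
\Phi/A_0\ge M\big(L(h-k)+L-h\big).
\]
As $L-h>hk+1$, the minimum of $\Phi$ separates the two cases.\hfill$\square$

\section{Comparison with $\rho$ in Theorem~\ref{thm:line}}\label{app:rho}
Let $x=\lfloor\xi\rfloor$, so that $\Delta(x^2+3x)\le2\mu\Delta+1-x$. If $x=1$, this gives $\mu\ge2$. If $x\ge2$, it gives $2\mu>x^2+3x$, and hence $\mu\ge3x$. So either $\mu\ge3x$ or $(\mu,x)=(2,1)$. Since $P=1+\mu\Delta+\varsigma>\mu\Delta$,
\[
\rho\ge\frac{P+\mu\Delta}{P+x\Delta}\ge1+\frac{\mu\Delta}P\cdot\frac{\mu-x}{\mu+x}.
\]
If $\mu\ge3x$, the right side is at least $1+e/P$, because $e\le\mu\Delta/2$. The same holds if $(\mu,x)=(2,1)$ and $\Delta\ge2$, because then $e=\lceil\Delta/2\rceil\le2\Delta/3$.

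There remains $(\mu,x,\Delta)=(2,1,1)$. If $\varsigma=1$, then $1+e/P=5/4<3/2=\rho$. If $\varsigma=0$, then $n=4$ and $\rho=5/4$. Only Case 2 needs checking. There $A_0<2$ and $T\ge4$, and the algorithm has peak AoI at most $3+A_0<5$. A seeding with peak AoI below $4$ would have $\max_v\delta_j(v)\le1$ for $j=1$ and $j=2$. On a path with four nodes, this forces $s_j$ to be an inner node and $s_{j+1}$ to be an end node. That cannot hold for both values of $j$. So $\OPT\ge4$, and the ratio is below $5/4$.\hfill$\square$

\begin{thebibliography}{9}
\bibitem{kaul} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{survey} R. D. Yates, Y. Sun, D. R. Brown, S. K. Kaul, E. Modiano, and S. Ulukus, ``Age of information: An introduction and survey,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 39, no. 5, 2021.
\bibitem{LD} S. Li and L. Duan, ``Age of information diffusion on social networks,'' arXiv:2308.13303. Preliminary version in \emph{Proc. ACM MobiHoc}, 2023.
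\bibitem{BJR} A. Bonato, J. Janssen, and E. Roshanbin, ``How to burn a graph,'' \emph{Internet Math.}, vol. 12, pp. 85--100, 2016. Numbering as in arXiv:1507.06524.
\bibitem{BK} A. Bonato and S. Kamali, ``Approximation algorithms for graph burning,'' arXiv:1811.04449, 2018.
\bibitem{KH} O. Kariv and S. L. Hakimi, ``An algorithmic approach to network location problems. II: The $p$-medians,'' \emph{SIAM J. Appl. Math.}, vol. 37, no. 3, 1979.
\bibitem{GJ} M. R. Garey and D. S. Johnson, \emph{Computers and Intractability}. W. H. Freeman, 1979.
\bibitem{Chan} T. M. Chan, ``All-pairs shortest paths for unweighted undirected graphs in $o(mn)$ time,'' \emph{ACM Trans. Algorithms}, vol. 8, no. 4, 2012.
\bibitem{Hakimi} S. L. Hakimi, ``Optimum distribution of switching centers in a communication network and some related graph theoretic problems,'' \emph{Oper. Res.}, vol. 13, no. 3, 1965.
\end{thebibliography}

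\end{document}
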